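# Ordinal Embeddings into the Line via Approximately Single-Peaked Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the placement of $n$ items on a line so that pairs with much larger dissimilarity end up farther apart. The *relaxation* of a placement is the largest ratio between two dissimilarities whose order it fails to preserve. The minimum relaxation $\alpha$ can be approximated within a constant factor for unweighted graphs, while the weighted case has remained open. We show that for general metrics no constant factor is possible: approximation within $n^{1/4-\varepsilon}$ is NP-hard. We then give a polynomial-time algorithm with relaxation at most $\alpha^{11}$ for arbitrary dissimilarities. For metrics we also obtain $64\alpha^5$, and hence an $O(n^{4/5})$-approximation. The algorithm rests on a rearrangement lemma, which shows that every approximately single-peaked order of the items supports a good placement.

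## 1 Introduction

Measurements of dissimilarity are often reliable only in their ranking. A psychologist who asks subjects how different two tones sound has little reason to trust the numerical scale of the answers. She may still want to draw the tones on one axis, so that a pair judged much more different than another is drawn farther apart. This is the one-dimensional case of the nonmetric scaling of Shepard [18] and Kruskal [12].

Alon et al. [2] turned this task into an optimization problem by introducing the relaxation of an ordinal embedding. They gave a 3-approximation for embedding unweighted trees into the line, and Bădoiu et al. [4] obtained a constant factor for all unweighted graphs. Both works leave weighted inputs open. For general metrics, we know of no published ratio better than $O(n)$, which follows from a worst-case embedding [13], and of no hardness result that excludes a constant.

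Our approach comes from work of Ben-Porat, Keinan and Torkan [6] on bandits with single-peaked preferences. Their offline problem is easy once the order of the arms is known, but noise makes that order unrecoverable. They therefore keep only the ordering constraints that the data certify with a margin, find some order under which the data are approximately single-peaked, and optimize on that order. Ordinal embedding has the same shape if we regard each item as a user who prefers items similar to itself.

### 1.1 Our Contributions

Let $\alpha$ denote the minimum relaxation of the input.

**Weighted metrics admit no constant factor.** Approximating $\alpha$ within $n^{1/4-\varepsilon}$ is NP-hard, and so is guaranteeing relaxation $O(\alpha^{3/2-\varepsilon})$ (Theorem 2). The same reduction raises the hardness of minimum *distortion* embedding of general metrics into the line from $n^{1/12-\varepsilon}$ [3] to $n^{1/4-\varepsilon}$.

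**An approximate order suffices.** Suppose that, in some order, no pair is more than $\kappa$ times as dissimilar as a pair enclosing it. Then the gaps of an optimal embedding can be permuted to give an embedding in that order with relaxation at most $\kappa^2\alpha$ (Lemma 4 and Corollary 5).

**An efficient algorithm for all inputs.** Our algorithm achieves relaxation at most $\alpha^{11}$ (Theorem 7). The bound does not depend on $n$ or on the range of the dissimilarities, and it needs no triangle inequality. No exponent below 2 is achievable unless $\mathrm P=\mathrm{NP}$ (Proposition 1).

**Metrics and unknown link functions.** For metrics we achieve $64\alpha^5$ and an $O(n^{4/5})$-approximation (Proposition 8). We also obtain an 11-approximation for fitting a matrix, in the maximum norm, by an unknown monotone function of distances on a line (Proposition 9).

### 1.2 Related Work

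**Embeddings into the line.** Besides [2, 4], ordinal embeddings into the line were studied by Fan et al. [9], who maximize the number of satisfied comparisons. Much more is known about distortion. If the optimal distortion is $c$, one can find distortion $O(c^2)$ for unweighted graphs [5] and $c^{O(1)}$ for weighted trees [3]. The algorithms of [3, 16] handle general metrics, with a dependence on the ratio of the largest to the smallest distance. These guarantees do not transfer to relaxation: the uniform metric has relaxation 1 and distortion $n-1$. The $n^{1/12-\varepsilon}$ hardness of [3] (see [14, Theorem 3.1]) holds even for weighted trees. We borrow from it the idea of movable pieces that fit only at designated places along a long path. For additive error with no link function, Håstad et al. [11] give a 2-approximation.

**Approximate orders.** The Extract-Order procedure of [6] loses a factor proportional to the number of arms, which here would give $\alpha^{O(n)}$. Chepoi and Seston [7] give a 16-approximation for fitting Robinson matrices in the maximum norm. Their algorithm could replace our Section 5.2, at the price of exponent 33 instead of 11. Our procedure combines two known tools: parity equations for non-betweenness constraints [8, 15], and quicksort on a tournament [1]. The quantity behind our rearrangement lemma is the saving in spanning-tree cost from contracting a set, which is familiar from Steiner tree algorithms [20].

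## 2 Problem Definition

### 2.1 Model

An instance is a set $X$ of $n\ge2$ points and a symmetric rational *dissimilarity* $d$, with $d(u,u)=0$ and $d(u,v)>0$ for $u\ne v$. It is a *metric* if it satisfies the triangle inequality. An *embedding* is a map $x:X\to\mathbb R$, and its *relaxation* is
$$\operatorname{rel}(x)=\max\left\{\frac{d(a,b)}{d(u,v)}\;:\;a\ne b,\ u\ne v,\ |x_a-x_b|\le|x_u-x_v|\right\}.$$
Equivalently, $\operatorname{rel}(x)$ is the least $\gamma$ such that $d(a,b)>\gamma\, d(u,v)$ implies $|x_a-x_b|>|x_u-x_v|$. Strict inequalities survive small perturbations, so we may take embeddings to be injective.

We write $\alpha=\min_x\operatorname{rel}(x)$. It belongs to the set $\mathcal R$ of the $O(n^4)$ ratios of positive dissimilarities that are at least 1. An embedding has *distortion* at most $c$ if, after scaling, $d(u,v)\le|x_u-x_v|\le c\,d(u,v)$ for all $u,v$. Its relaxation is then at most $c$.

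### 2.2 Warm Up: General Dissimilarities

Three dissimilarity values already limit what can be achieved.

**Proposition 1.** *For every rational $t>1$, it is NP-hard to distinguish instances with $\alpha\le t$ from instances with $\alpha=t^2$.*

The hard instances take the values $1,t,t^2$, so they are guaranteed to be metrics only for $t\le\sqrt2$. Proposition 1 therefore leaves room for a constant factor on metrics.

### 2.3 Single-Peakedness and Monotone Orders

Suppose that $j$ lies between $i$ and $l$ in an optimal embedding. Every point $w$ is at least as far from one of $i,l$ as it is from $j$. Hence
$$d(w,j)\le\alpha\max\{d(w,i),d(w,l)\}.\tag{1}$$
In the terminology of [6], the utilities $-\ln d(w,\cdot)$ are $(\ln\alpha)$-approximately single-peaked in the optimal order.

We use a two-sided form of this property, named after the monotone spaces of [17]. For a total order $\prec$ and $a\prec b$, let $[a,b]=\{u:a\preceq u\preceq b\}$.

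**Definition 1.** An order $\prec$ is *$\kappa$-monotone* if $d(u,v)\le\kappa\,d(a,b)$ whenever $a\prec b$ and $u,v\in[a,b]$.

An order that satisfies (1) with a factor $\beta$ in place of $\alpha$ is $\beta^2$-monotone, by two applications of that inequality.

## 3 Computational Hardness of Metric Instances

The constant-factor results of [2, 4] do not extend to general metrics.

**Theorem 2.** *For every $\varepsilon\in(0,1/8)$, it is NP-hard to distinguish $n$-point metrics that embed into the line with distortion at most $n^{1/2+\varepsilon}$ from those with $\alpha\ge n^{3/4-\varepsilon}$.*

Relaxation never exceeds distortion. Hence, for every $\varepsilon>0$, neither can be approximated within $n^{1/4-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$. A guarantee of $O(\alpha^{3/2-\varepsilon})$ is excluded as well.

The reduction builds a long path with one block for each literal of a formula. Each variable contributes a finely sampled path, which must run alongside the block of one of its two literals. Each clause contributes a coarsely sampled path, which must run alongside the block of one of its literals. A coarse path is too far from a fine path to be interleaved with it, so the two cannot share a block. The proof is in Appendix B.

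## 4 Algorithm for the Known Order Regime

Even the optimal order does not tell us how to space the points. Take $n-1\ge2$ points at mutual distance 1, followed by one point at distance $n-2$ from all of them. Separating consecutive points by their dissimilarity gives relaxation $n-2$, whereas moving the last point far away gives relaxation 1.

Linear programming finds the best spacing. Given an order $\prec$ and a target $\gamma\in\mathcal R$, consider the system
$$\begin{aligned}y_b-y_a&\ge1&&\text{for }a\prec b,\\(y_b-y_a)-(y_v-y_u)&\ge1&&\text{for }a\prec b,\ u\prec v\text{ with }d(a,b)>\gamma\,d(u,v).\end{aligned}\tag{2}$$
The procedure Fit$(\prec)$ returns a solution for the least feasible $\gamma$.

**Lemma 3.** *Fit$(\prec)$ runs in polynomial time and minimizes the relaxation among embeddings that are increasing in $\prec$.*

## 5 Algorithm for the Unknown Order Regime

By Proposition 1 and Lemma 3, finding an optimal order is NP-hard. We first show that any monotone order will do, and then show how to find one.

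### 5.1 Rearranging an Embedding

Relaxation compares pairs from unrelated parts of the line. Small changes of length can accumulate along a long stretch and reverse such a comparison. We control this by reusing exactly the gaps of the original embedding.

**Lemma 4.** *Let $x:X\to\mathbb R$ be injective and let $\prec$ be any order of $X$. There is an embedding $y$, increasing in $\prec$, such that for all $a\prec b$,*
$$\min_{p\preceq a,\ q\succeq b}|x_p-x_q|\;\le\;y_b-y_a\;\le\;\max_{u,v\in[a,b]}|x_u-x_v|.$$

To construct $y$, reveal the points in the order $\prec$. Between every two neighboring revealed points, mark the longest gap of $x$. Each new point after the first causes one more gap to be marked, and its coordinate is the total length marked so far. For example, revealing the points $0,1,4,6$ in the order $1,6,0,4$ gives them the coordinates $0,3,4,6$.

**Corollary 5.** *If $\prec$ is $\kappa$-monotone, then some embedding increasing in $\prec$ has relaxation at most $\kappa^2\alpha$.*

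The construction uses an optimal embedding, which we do not have. We need only its existence, since Fit does at least as well.

### 5.2 Orient-and-Sort Procedure

Call a triple $(i,j,l)$ of distinct points *$\beta$-forbidden* if some $w\in X$ has
$$d(w,j)>\beta\max\{d(w,i),d(w,l)\}.$$
For $\beta\ge\alpha$, inequality (1) certifies that $i$ and $l$ lie on the same side of $j$ in the optimal order. As in [6], we impose only constraints of this certified kind.

We first look for a tournament that obeys them. Let $\sigma(i,j)=-\sigma(j,i)\in\{\pm1\}$, and write $i\to j$ when $\sigma(i,j)=1$. The constraints are
$$\sigma(i,j)=\sigma(l,j)\quad\text{for every }\beta\text{-forbidden }(i,j,l).\tag{3}$$
Each equation ties two signs together, so propagating signs solves the system or finds a contradiction. The resulting tournament may contain cycles, and we sort by it anyway.

**Algorithm 1: Orient-and-Sort**

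1. Find the least $\beta\in\mathcal R$ for which (3) is solvable, and a solution $\to$.
2. Return Sort$(X)$, defined as follows. Sort$(\emptyset)$ is empty. Otherwise, Sort$(W)$ picks any pivot $p\in W$ and lists Sort$(\{v\in W:v\to p\})$, then $p$, then Sort$(\{v\in W:p\to v\})$.

**Lemma 6.** *Orient-and-Sort runs in polynomial time, selects $\beta\le\alpha$, and returns a $\beta^5$-monotone order.*

The loss does not grow with the depth of the recursion. Every point placed between $a$ and $b$ is related to them through at most two pivots.

### 5.3 Sort-then-Fit Algorithm

**Algorithm 2: Sort-then-Fit**

1. Compute an order $\prec$ by Orient-and-Sort.
2. Return Fit$(\prec)$.

**Theorem 7.** *For every dissimilarity, Sort-then-Fit runs in deterministic polynomial time and returns an embedding with relaxation at most $\alpha^{11}$.*

In particular, the algorithm is exact when $\alpha=1$. When $\alpha=1+\varepsilon$ with $\varepsilon\le1$, it achieves $1+O(\varepsilon)$.

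## 6 Extensions

### 6.1 Metric Instances

With the triangle inequality, a careful choice of pivots lowers the exponent.

**Proposition 8.** *For metrics, an embedding with relaxation at most $64\alpha^5$ can be found in polynomial time. Consequently, minimum relaxation admits an $O(n^{4/5})$-approximation.*

*Proof sketch.* In each call, choose a pivot far from both of the earlier pivots that border the current set. If there is none, the set consists of two well-separated clusters and can be split without a pivot. The resulting order is $8\beta^2$-monotone. The full proof is in Appendix E.

### 6.2 Fitting with an Unknown Link Function

Let $\delta$ assign a rational number to each pair of distinct points. We seek an embedding $x$ and a non-decreasing function $g$ that minimize
$$\max_{u\ne v}\bigl|\delta(u,v)-g(|x_u-x_v|)\bigr|.\tag{4}$$

**Proposition 9.** *Objective (4) admits a polynomial-time 11-approximation. Approximating it within any factor below 2 is NP-hard.*

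## 7 Discussion

For general metrics, minimum relaxation on the line is hard to approximate within a polynomial factor. A fixed power of the optimum is nevertheless achievable for every input, because an approximately single-peaked order loses only such a power.

Our exponents are not tight. For arbitrary dissimilarities, the best exponent of $\alpha$ lies between 2 and 11. For metrics, allowing a constant multiplier, it lies between $3/2$ and 5. Theorem 2 does not cover weighted trees, so a constant factor for them remains possible. It would also be interesting to treat the variant that compares only pairs with a common point, which corresponds to giving each user a separate utility scale.

## Appendix A: General Dissimilarities Analysis

**Proof of Proposition 1.** The unit interval sandwich problem is NP-complete [10]. Given disjoint sets $E,F$ of pairs, it asks for a map $x$ with $|x_u-x_v|\le1$ on $E$ and $|x_u-x_v|>1$ on $F$. By scaling, this is the same as making every pair of $E$ strictly shorter than every pair of $F$.

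Set $d=1$ on $E$, $d=t^2$ on $F$, and $d=t$ on all other pairs. An embedding with the stated property has relaxation at most $t$. Every other embedding has relaxation $t^2$. ∎

## Appendix B: Proof of Theorem 2

**The formula.** We reduce from 3SAT. As in [19], give every occurrence of a variable its own copy, adding an unused copy if there is only one. Force the copies $v_1,v_2,\dots$ to agree by adding the clauses $\bar v_i\vee v_{i+1}$, with cyclic indices. From now on, "variable" means a copy.

Call the original clauses *left* and the added clauses *right*. Each literal belongs to at most one left clause and exactly one right clause. Let $N$ be the number of literals, two per variable.

**Words.** The alphabet has a letter for each variable and each clause, six further letters $1,\dots,6$, and separators $\#_0,\dots,\#_N$. If the $k$-th literal has variable $v$, left clause $A$ and right clause $B$, its *block* is
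$$W_k=A\,1\,2\,3\,v\,4\,5\,6\,B.$$
We omit $A$ if the literal has no left clause. Fix an integer $s\ge2$. The instance consists of the following *strands*.

| Strand | Word | Step | Width |
|---|---|---|---|
| the spine | $\#_0W_1\#_1\cdots W_N\#_N$ | $s$ | $s^2$ |
| one per variable $v$ | $1\,2\,3\,v\,4\,5\,6$ | $1$ | $s^2$ |
| one per left clause $A$ | $A\,1\,2\,3$ | $s$ | $s^3$ |
| one per right clause $B$ | $4\,5\,6\,B$ | $s$ | $s^3$ |

**The metric.** Let $H$ consist of one ray per letter, glued at a common origin, with path metric $d_H$. A word defines a unit-speed walk in $H$. It starts at radius $s^4$ on the ray of the first letter, passes through the origin to radius $s^4$ on the ray of the second letter, and so on. The points of a strand are samples of its walk, one per step, starting at time 0. The samples at the ends and at the turning points are its *tips*, one for each letter of the word.

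The spine has one modification. Its first and last tips are moved out to radius $s^6$, and beyond radius $s^5$ its step is $s^2$.

Different samples are different points of $X$, even if they have the same position in $H$. Let $\tau_u$ be the time of $u$, and let $w_u$ be the width of its strand. Define
$$d(u,v)=d_H(u,v)+\begin{cases}\min\{|\tau_u-\tau_v|,\,w_u\}&\text{if }u,v\text{ are on the same strand},\\ \max\{w_u,w_v\}&\text{otherwise.}\end{cases}$$
The second summand is a metric. Within a strand it is a truncated line metric, bounded by the distance to every other strand. Between strands it is an ultrametric. Hence $d$ is a metric, on $n=\Theta(Ns^4)$ points.

A *link* is a pair of consecutive points of a strand. A link with step $h$ has length at most $2h$ under $d$.

**Satisfiable formulas give distortion $O(Ns^2)$.** Fix a satisfying assignment. Assign each variable strand to the block of its false literal, and each clause strand to the block of one of its true literals. Shift the times on each strand so that its walk coincides with the corresponding part of the spine's walk. The time ranges of these strands begin and end at multiples of $s^4$. Any two of them are at least $2s^4$ apart.

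List the spine in time order. On another strand of width $w$, a *batch* is a nonempty set consisting of all its points with times in an interval $[jw,(j+1)w)$. Insert each batch, in time order, immediately after the spine point of time $jw$. The time intervals of all batches are pairwise disjoint.

Define $y$ by separating consecutive points of the final list by their distance under $d$. The triangle inequality gives $|y_u-y_v|\ge d(u,v)$.

A batch of width $w$ adds at most $5w$ to the length: $w$ to enter it, at most $2w$ inside it, and at most $2w$ to leave it. Fix $u,v$, and replace each by the spine point at which its batch was inserted, if it belongs to a batch. Let $T$ be the time between these two spine points. Let $w^*$ be the largest width of a batch inserted in that closed time range, or 0 if there is none.

Then $T\le|\tau_u-\tau_v|+w^*$. The spine links in the range contribute at most $2T$. The batches contribute at most $5(T+w^*)$, because their time intervals are disjoint. Thus
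$$|y_u-y_v|\le7|\tau_u-\tau_v|+12w^*.\tag{5}$$
Always $w^*\le s^3$, and $w^*=s^2$ if $u,v$ lie on the same variable strand. There are two cases for distinct $u,v$.

- Suppose that $u,v$ lie on one strand and $|\tau_u-\tau_v|\le w_u$. Then $d(u,v)\ge|\tau_u-\tau_v|$. This is at least 1 on a variable strand and at least $s$ on any other strand. So (5) is $O(s^2)\,d(u,v)$.
- Otherwise $d(u,v)\ge d_H(u,v)+s^2$. The spine traverses the rays $\#_0$ and $\#_N$ once each and spends time $O(Ns^4)$ elsewhere. Hence $|\tau_u-\tau_v|\le d_H(u,v)+O(Ns^4)$, and (5) is $O(Ns^2)\,d(u,v)$.

**Relaxation at most $s^3/4$ implies satisfiability.** Let $x$ be an injective embedding with relaxation at most $D=s^3/4$. The *span* of a set is the smallest real interval containing its image. The span of two or more consecutive points of a strand is the union of the spans of their links. We use two facts.

(F1) *A point in the span of a link with step $h$ is within distance $2Dh$ of both endpoints.* This follows from the definition of relaxation.

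(F2) *If a tip with letter $z$ is in the span of a link, then both endpoints of the link lie on the ray $z$, away from the origin.* For step at most $s$, the endpoints are within $s^4/2$ of the tip, whose radius is at least $s^4$. For step $s^2$, the tip is within $s^5/2$ of the endpoints, whose radii are at least $s^5$.

*Step 1: the tips of the spine appear in order.* Three consecutive tips $p,q,r$ have distinct letters. The spine from $p$ to $q$ does not enter the ray of $r$. By (F2), $r$ is therefore not between $p$ and $q$. Likewise $p$ is not between $q$ and $r$. So $q$ is between $p$ and $r$. After a reflection, all spine tips appear from left to right. Let $e_k$ be the tip with letter $\#_k$.

*Step 2: every other strand $K$ lies between some $e_{k-1}$ and $e_k$.* The strand enters no separator ray, so by (F2) its span contains no $e_k$. Suppose that it lies to the left of $e_0$. A tip of $K$ and a spine tip with the same letter are at distance at most $s^3$, and $e_0$ lies between them. But the distance from $e_0$ to each of them exceeds $s^6>Ds^3$, a contradiction. The same argument applies to $e_N$. We say that $K$ *occupies* block $k$.

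*Step 3: position inside the block.* Suppose that $K$ occupies block $k$ and has a tip with letter $z$. That tip lies in the span of a spine link between $e_{k-1}$ and $e_k$. By (F2), $z$ occurs in $W_k$, and the tip lies in the span of $E_z$. Here $E_z$ is the set of points of this part of the spine on the ray $z$, excluding the origin. Since $z$ occurs only once in $W_k$, these points are consecutive. Let $q_z$ be the tip among them.

By (F2), $q_2$ lies in neither the span of $E_1$ nor the span of $E_3$. By Step 1 it lies between $q_1$ and $q_3$, so it separates these two spans. Consequently, if the word of $K$ contains $123$, then the span of $K$ contains $q_2$. In the same way, if the word contains $456$, then the span contains $q_5$.

*Step 4: a variable strand $V$ and a clause strand $C$ occupy different blocks.* Otherwise their spans meet, by Step 3. No point of $C$ lies in the span of $V$: by (F1) it would be within $2D<s^3$ of a point of $V$, whereas the two strands are at distance at least $s^3$. Hence the span of $V$ is contained in the span of $C$. In particular, the tip of $V$ with its variable letter lies in the span of a link of $C$. This contradicts (F2), since $C$ does not enter that ray.

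By Step 3, each variable strand occupies the block of one of its two literals. Declare that literal false. Each clause strand occupies the block of one of its own literals, which is true by Step 4. So the formula is satisfiable.

**Parameters.** Take $s=N^m$ for a large constant $m$, so that $n=\Theta(N^{4m+1})$. Satisfiable formulas give distortion $O(N^{2m+1})$. Unsatisfiable formulas give $\alpha>N^{3m}/4$. For $m$ and $N$ large enough in terms of $\varepsilon$, the first bound is at most $n^{1/2+\varepsilon}$ and the second is at least $n^{3/4-\varepsilon}$. ∎

## Appendix C: Deferred Proofs from Section 4

**Proof of Lemma 3.** A solution of (2) is increasing in $\prec$ and has relaxation at most $\gamma$. Conversely, any such embedding makes every left-hand side of (2) positive, so a multiple of it is a solution. Every relaxation belongs to $\mathcal R$. It therefore suffices to solve $O(n^4)$ linear programs of polynomial size. ∎

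## Appendix D: Deferred Proofs from Section 5

**Proof of Lemma 4.** In this proof, "left", "right" and "between" refer to $x$. A *gap* is a pair of neighboring points of $X$, regarded as an edge with its length under $x$. Rank the gaps by length, breaking ties in a fixed way.

For nonempty $F\subseteq X$, let $C(F)$ consist of the highest-ranked gap between each two neighboring members of $F$. Then $|C(F)|=|F|-1$. Also, $F\subseteq F'$ implies $C(F)\subseteq C(F')$, because the highest gap of an interval is highest in every subinterval that contains it.

Put $F_v=\{u:u\preceq v\}$, and let $y_v$ be the total length of $C(F_v)$. Then $y$ is strictly increasing in $\prec$. For $a\prec b$, the difference $y_b-y_a$ is the total length of $C(F_b)\setminus C(F_a)$.

*Upper bound.* Let $m(F)$ be the least total length of a set of gaps that connects every point of $X$ to some member of $F$. A set does so exactly when it contains all gaps outside the extremes of $F$ and omits at most one gap between any two neighboring members of $F$. The best choice omits $C(F)$. Hence
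$$y_b-y_a=m(F_a)-m(F_b).$$
Take an optimal set for $F_b$, and add all gaps between the leftmost and rightmost points of $[a,b]$. Every member of $F_b\setminus F_a$ is now connected to $a$. So the enlarged set connects every point to $F_a$, and
$$m(F_a)\le m(F_b)+\max_{u,v\in[a,b]}|x_u-x_v|.$$

*Lower bound.* The gaps outside $C(F_a)$ connect $b$ to some $p\in F_a$. Thus no gap between $p$ and $b$ belongs to $C(F_a)$. By symmetry, assume $x_p<x_b$.

Let $q$ be the first point to the right of $p$ with $q\succeq b$. Then $x_q\le x_b$. Let $r$ be the left neighbor of $q$ in $X$. All points from $p$ to $r$ belong to $F_b$, so all gaps between $p$ and $r$ belong to $C(F_b)$. Their total length is $x_r-x_p$.

Let $r'$ be the first member of $F_b$ to the right of $r$. Then $x_q\le x_{r'}\le x_b$. The gap of $C(F_b)$ between $r$ and $r'$ is at least as long as the gap $\{r,q\}$.

All of these gaps of $C(F_b)$ lie between $p$ and $b$, so none belongs to $C(F_a)$. Therefore
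$$y_b-y_a\ge(x_r-x_p)+(x_q-x_r)=x_q-x_p,$$
where $p\preceq a$ and $q\succeq b$. ∎

**Proof of Corollary 5.** Apply Lemma 4 to an optimal embedding $x$. Suppose that $a\prec b$, $u\prec v$ and $y_b-y_a\le y_v-y_u$. The lemma gives $p\preceq a$, $q\succeq b$ and distinct $u',v'\in[u,v]$ with
$$|x_p-x_q|\le y_b-y_a\le y_v-y_u\le|x_{u'}-x_{v'}|.$$
Using monotonicity, the relaxation of $x$, and monotonicity again,
$$d(a,b)\le\kappa\,d(p,q)\le\kappa\alpha\,d(u',v')\le\kappa^2\alpha\,d(u,v).\qquad∎$$

**Proof of Lemma 6.** By (1), the optimal order solves (3) for $\beta=\alpha$. Hence the selected $\beta$ is at most $\alpha$. Each of the $O(n^4)$ systems has $O(n^3)$ equations, so the running time is polynomial.

If $i\to j\to l$, then $\sigma(i,j)\ne\sigma(l,j)$, so the triple is not forbidden. Thus
$$i\to j\to l\quad\Longrightarrow\quad d(w,j)\le\beta\max\{d(w,i),d(w,l)\}\ \text{ for all }w\in X.\tag{6}$$
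For $S\subseteq X$, let $\operatorname{diam}S=\max_{u,v\in S}d(u,v)$ and
$$\Gamma(S)=S\cup\{j:\ i\to j\to l\text{ for some }i,l\in S\}.$$
For $j,j'\in\Gamma(S)$, two applications of (6) give
$$d(j',j)\le\beta\max_{i\in S}d(j',i)\le\beta^2\operatorname{diam}S.$$
So $\operatorname{diam}\Gamma(S)\le\beta^2\operatorname{diam}S$.

The set handled by any call of Sort is an interval of the output order. Fix $a\prec b$, and let $p$ be the pivot of the smallest call containing both. Either $p\in\{a,b\}$ or $a\to p\to b$. In the latter case, apply (6) with $w=a$ and with $w=b$. In both cases, $S=\{a,p,b\}$ has diameter at most $\beta\,d(a,b)$.

It remains to show that $[a,b]\subseteq\Gamma(\Gamma(S))$. By symmetry, consider $u$ with $a\prec u\prec p$. Let $q$ be the pivot of the smallest call containing $a$ and $u$. That call lies within the part sent to the left of $p$, so $q\to p$ and $u\to p$.

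Either $q=a$ or $a\to q\to p$, so $q\in\Gamma(S)$. Either $u=q$ or $q\to u\to p$, so $u\in\Gamma(\Gamma(S))$. Hence $\operatorname{diam}[a,b]\le\beta^4\operatorname{diam}S\le\beta^5d(a,b)$. ∎

**Proof of Theorem 7.** By Lemma 6, the order is $\alpha^5$-monotone. By Corollary 5, it supports an embedding with relaxation at most $\alpha^{11}$. By Lemma 3, Fit returns one that is at least as good. ∎

## Appendix E: Deferred Algorithms and Proofs from Section 6

**Proof of Proposition 8.** We keep the tournament of Algorithm 1 and change the recursion. A call now has a set $W$, a left anchor $p^-$ and a right anchor $p^+$. Either anchor may be absent, and the first call has none.

For an anchor $p$, let $R_p=\max_{v\in W}d(v,p)$. Say that $v\in W$ is *near* $p$ if $d(v,p)<R_p/4$. A nonempty call takes one of two actions.

- *Pivot.* If some $q\in W$ is near no anchor, use it as the pivot. Recurse on $\{v\in W:v\to q\}$ with anchors $p^-,q$, and on $\{v\in W:q\to v\}$ with anchors $q,p^+$.
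- *Split.* Otherwise, let $W^\pm$ be the set of points near $p^\pm$. List $W^-$ and then $W^+$. Recurse on $W^-$ with only the left anchor $p^-$, and on $W^+$ with only the right anchor $p^+$.

*Splits are well defined.* A point of $W$ farthest from an anchor is not near it. So in a split both anchors are present and both parts are nonempty. Put $\Delta=d(p^-,p^+)$. A point farthest from $p^+$ is near $p^-$, which gives $R_{p^+}<\Delta+R_{p^-}/4$. The symmetric inequality also holds, so both radii are below $4\Delta/3$.

Each point of $W^\pm$ is therefore at distance less than $\Delta/3$ from $p^\pm$. The two parts are disjoint, and
$$\operatorname{diam}W\le5\Delta/3\le5\,d(a,b)\qquad\text{for all }a\in W^-,\ b\in W^+.\tag{7}$$

*Claim: if $a$ is sent to the left of a pivot $p$, then every $u\in[a,p]$ has $d(u,p)\le4\beta\,d(a,p)$.* Consider the last call that contains $a$ and has right anchor $p$. Its set is an interval ending just before $p$, so $d(u,p)\le R_p$ in that call.

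If $a$ is the pivot of this call or falls in $W^-$, then $a$ is not near $p$, and $R_p\le4d(a,p)$. Otherwise the call has a pivot $q$ with $a\to q\to p$. Then (6) with $w=p$ gives $R_p\le4d(q,p)\le4\beta\,d(a,p)$. This proves the claim, and its mirror image holds by symmetry.

*Monotonicity.* Fix $a\prec b$, and take the smallest call containing both. If it splits, (7) gives $\operatorname{diam}[a,b]\le5d(a,b)$. If it has a pivot $p$, then $d(a,p)$ and $d(p,b)$ are at most $\beta\,d(a,b)$, as in Lemma 6. By the claim, every point of $[a,b]$ is within $4\beta^2d(a,b)$ of $p$.

The order is thus $8\beta^2$-monotone. By Corollary 5 and Lemma 3, Fit returns relaxation at most $64\alpha^5$.

*Approximation ratio.* Every $n$-point metric can be embedded into the line with distortion $O(n)$ in polynomial time [13]. Return the better of the two embeddings. Its ratio is $O(\min\{\alpha^4,n/\alpha\})=O(n^{4/5})$. ∎

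**Proof of Proposition 9.** Let $d=e^\delta$ on pairs of distinct points. We claim that, for fixed $x$, the minimum of (4) over $g$ equals $\eta=\frac12\ln\operatorname{rel}(x)$.

Suppose that $g$ achieves error $\eta'$. Then $|x_a-x_b|\le|x_u-x_v|$ implies $\delta(a,b)-\delta(u,v)\le2\eta'$, so $\eta'\ge\eta$. Conversely, on the distances that occur, define
$$g(r)=\max\{\delta(a,b):a\ne b,\ |x_a-x_b|\le r\}-\eta.$$
This function is non-decreasing and has error at most $\eta$, which proves the claim.

Sort-then-Fit accesses $d$ only by comparing dissimilarities and their ratios. It can therefore be run exactly by comparing values of $\delta$ and their differences. Theorem 7 then gives error at most $\frac{11}{2}\ln\alpha$, whereas the optimum is $\frac12\ln\alpha$.

For hardness, use the instance of Appendix A with $\delta=0$ on $E$, $\delta=2$ on $F$, and $\delta=1$ elsewhere. The optimum is at most $1/2$ if the sandwich instance is solvable, and equals 1 otherwise. ∎
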